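# Safe Adaptive Control with Limited Authority: The States Reachable under Every Lipschitz Bound on a Time-Invariant Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies constrained controllable linear systems with an unknown time-invariant matched nonlinearity that may be too large to cancel. The controller measures the state. About the nonlinearity it knows only the value at the initial equilibrium and a Lipschitz bound $L$. It is called safe if it meets the constraints up to an arbitrarily small slack and never makes a return to that equilibrium impossible. We determine exactly which states can be approached safely for every valid $L$. They form the *local hull* of the true plant, the set generated from the equilibrium by arbitrarily short admissible arcs. A state lies outside the hull if and only if two smooth barrier functions cut it off with one-way walls. A predictive scheme based on uncertainty compensation covers the hull without knowing the nonlinearity. Conversely, finitely many alternative matched uncertainties confine every safe controller to any given neighborhood of the hull. For a fixed plant, target and slack, a travel time linear in $L$ is achievable, and this order cannot be improved in general. The hull can extend across regions where cancellation is impossible, and it can be smaller than the set available with an exact model.

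## 1. Introduction

Model predictive control (MPC) enforces state and input constraints by planning with a model. Tube MPC handles model error by keeping the plant near a nominal trajectory and tightening the constraints accordingly [4]. When the error enters through the input channels, it can also be estimated and canceled, for example by an $\mathcal L_1$ adaptive controller [3]. This idea was combined with reference governors in [2]. Tao, Zhao, Kolmanovsky and Hovakimyan [1] developed it into uncertainty compensation-based MPC (UC-MPC), which needs no parametric model of the uncertainty.

UC-MPC subtracts the worst-case size of the matched uncertainty from the input set. It therefore needs enough authority for complete cancellation, a limitation that [1] leaves for future work. It also needs that size in advance. In the asteroid landing study of [1], the gravity error is a fixed function of position, and its bound is taken from simulations. This raises a basic question: *if the uncertainty may exceed the authority, where can an adaptive controller safely go?* Staying where cancellation is possible is too cautious, since momentum can carry a vehicle through a region where it cannot hover. Going wherever an exact model would permit is too bold, since the controller may learn of a hazard only after it is committed.

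Safe learning methods address part of this question. Preserving a way back was used as a notion of safety in [5,6]. The methods in [6–10] enlarge a safe region as data arrive, and several of them provably explore a benchmark set grown from an initial safe seed. Lipschitz interpolation was used in MPC in [11]. Exact tests for safe learnability are known for linear systems [12], and information-theoretic obstructions to safe adaptation are given in [13]. We are not aware of an earlier geometric characterization of the safely reachable set for nonparametric continuous-time dynamics with a converse that covers all controllers.

**Contributions**: We answer the question for a controllable linear system with a time-invariant matched Lipschitz uncertainty and exact state measurements. Safety includes the possibility of returning to the initial equilibrium, and the constraints have an arbitrarily small slack. Theorem 1 shows that three sets coincide:

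- the states that some safe controller can approach, for every valid Lipschitz bound;
- the local hull of the true plant;
- the intersection of all regions that contain the equilibrium and are bounded by one-way walls.

One explicit scheme attains this set for every plant. Theorem 2 shows that, for a fixed plant and slack, the optimal travel time to a point of the hull grows at most linearly with the Lipschitz bound, and that this order is sharp. For one fixed bound, some states outside the hull may also be safely reachable. We do not characterize those states.

Several ideas come from earlier work. Gradual expansion of a certified region follows [6–10], and the tube follows [1,2]. The walled regions are the isolating blocks of [14,15], adapted to constrained control systems; see [16] for related smooth Lyapunov functions. Comparing nested input ranges is standard for control sets [17]. Trajectories along the boundary of a viability kernel appear in [18]. The main new step is the converse, in which matched terms alone must make a return impossible.

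*Notations*: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\mathbb B$ the closed unit ball. Closure and interior are written $\mathrm{cl}$ and $\mathrm{int}$, and $B^\dagger=(B^\top B)^{-1}B^\top$. In set inclusions, a trajectory stands for its image.

## 2. Problem Statement

Consider the system

$$\dot x=Ax+B\big(u+f(x)\big),\qquad x(0)=0, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and constraint sets $\mathcal X$ and $\mathcal U$.

**Assumption 1.**

1. $(A,B)$ is known and controllable, $B$ has full column rank, and $x$ is measured.
2. $\mathcal X$ is compact, $\mathcal U$ is compact and convex, and both contain the origin.
3. For a known $L>0$, $f$ belongs to the class $\mathcal F_L$ of $L$-Lipschitz maps $\mathbb R^n\to\mathbb R^m$ with $f(0)=0$.

**Remark 1.** The condition $f(0)=0$ says that the trim input at the starting point is known. The size of $f$ is not related to $\mathcal U$ in any way. The set $\mathcal X$ need not be convex, so obstacles are allowed.

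For a slack $s\ge0$, put

$$\mathcal X_s=\mathcal X+s\mathbb B,\qquad \mathcal U_s=\mathcal U+s\mathbb B,\qquad F_s(x)=Ax+B\big(\mathcal U_s+f(x)\big).$$

An **$s$-trajectory** of $f$ is a solution of $\dot x\in F_s(x)$ that stays in $\mathcal X_s$. An **$s$-loop** is an $s$-trajectory of finite duration from $0$ to $0$. A loop extends to all $t\in\mathbb R$ by resting at the origin.

A **controller** assigns to each $f\in\mathcal F_L$ an input $u^f$, with resulting state $x^f$, subject to causality:

$$g=f\ \text{ on }x^f([0,t])\quad\Longrightarrow\quad u^g=u^f\ \text{ a.e. on }[0,t]. \tag{2}$$

This covers every well-posed deterministic feedback law, including laws that have unlimited memory and read $f(x(t))$ exactly.

For $\eta\in(0,1]$, a controller is **$(L,\eta)$-safe** if the following hold for every $f\in\mathcal F_L$:

- **(O1)** $x^f(t)\in\mathcal X_\eta$ for all $t$, and $u^f(t)\in\mathcal U_\eta$ for almost all $t$;
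- **(O2)** for every $t$, some $\eta$-trajectory of $f$ leads from $x^f(t)$ to the origin.

Condition (O2) is a weak form of recursive feasibility. A way back must exist, but the controller need not know it.

**The goal of this paper** is to find, for each true $f$, the states that safe controllers can approach no matter how conservative $L$ is. For comparison, the round trips available with an exact model cover

$$\mathcal C(f)=\{x:\ x\text{ lies on an }s\text{-loop of }f\text{ for every }s>0\}.$$

## 3. Overview: The Local Hull

Fix $f$ and $s>0$, and let $H_s^0=\{0\}$. Let $H_s^{k+1}$ be the union of $H_s^k$ and all $s$-trajectories of duration at most $s$ whose two end points lie in $H_s^k$. Define

$$H_s=\bigcup_{k\ge0}H_s^k,\qquad \mathcal H(f)=\bigcap_{s>0}H_s . \tag{3}$$

We call $\mathcal H(f)$ the **local hull**. Its definition involves neither a controller nor the bound $L$.

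The sets $H_s$ increase with $s$. Each $H_s$ contains every $s$-trajectory of duration at most $s$ with end points in $H_s$. By induction, every point of $H_s^k$ lies on an $s$-loop contained in $H_s^k$. Hence $\mathcal H(f)\subset\mathcal C(f)$.

Controllability and the matching condition allow small corrections to any trajectory.

**Lemma 1.** For every $\tau>0$ there is $c_\tau\ge1$, depending only on $A,B,\tau$, with the following property. For $a_0,a_1\in\mathbb R^n$, the system $\dot e=Ae+B\mu$ has a solution on $[0,\tau]$, linear in $(a_0,a_1)$, with

$$e(0)=a_0,\qquad e(\tau)=a_1,\qquad |e|,|\mu|\le c_\tau a,$$

where $a=\max(|a_0|,|a_1|)$. If $x$ is an $s$-trajectory of $f\in\mathcal F_L$ on $[0,\tau]$, then $x+e$ is an $\big(s+(1+L)c_\tau a\big)$-trajectory.

*Proof.* Take the minimum-energy input $\mu$. The input that generates $x+e$ is $u+\mu+f(x)-f(x+e)$. ∎

**Lemma 2.** Let $0\le s<\sigma$.

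1. There is $r>0$ such that every $s$-trajectory $x:\mathbb R\to\mathrm{cl}\,H_\sigma$ satisfies $x(t)+r\mathbb B\subset H_\sigma$ for all $t$.
2. Let $\gamma_\lambda$, $\lambda\in[0,1]$, be $s$-loops whose images vary continuously in the Hausdorff metric, with $\gamma_0\equiv0$. Then $\gamma_1\subset H_\sigma$.

*Proof.* Put $\tau=\sigma/2$ and $r=(\sigma-s)/((1+L)c_\tau)$. Let $|y-x(t)|\le r$, and choose points of $H_\sigma$ within $r$ of $x(t-\tau)$ and $x(t+\tau)$. Apply Lemma 1 on both halves of $[t-\tau,t+\tau]$. It joins these points by a $\sigma$-trajectory of duration $\sigma$ through $y$, so $y\in H_\sigma$.

By part 1, the closed set $\{\lambda:\gamma_\lambda\subset\mathrm{cl}\,H_\sigma\}$ is also open. It is therefore $[0,1]$, and part 1 gives $\gamma_1\subset H_\sigma$. ∎

Part 1 implies $\mathrm{cl}\,H_s\subset H_\sigma$ for $0<s<\sigma$. Thus $\mathcal H(f)=\bigcap_{s>0}\mathrm{cl}\,H_s$ is compact, and each of its neighborhoods contains some $H_\sigma$.

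### 3.1 Connection with Barrier Functions

A **block** is a set

$$\mathcal B=\{x\in\mathcal X:\ h_{\rm out}(x)\le0,\ h_{\rm in}(x)\le0\},$$

where $h_{\rm out},h_{\rm in}:\mathbb R^n\to\mathbb R$ are smooth and, for all $x\in\mathcal B$ and all $y\in F_0(x)$,

$$
\begin{aligned}
h_{\rm out}(x)=0&\ \Longrightarrow\ \nabla h_{\rm out}(x)^\top y>0,\\
h_{\rm in}(x)=0&\ \Longrightarrow\ \nabla h_{\rm in}(x)^\top y<0 .
\end{aligned} \tag{4}
$$

Whatever the input, the first wall is crossed only outward and the second only inward. A block need not be invariant. A trajectory may leave through one wall and later come back through the other.

**Lemma 3.** $\mathcal H(f)$ is the intersection of all blocks that contain the origin.

The proofs of Lemmas 3–6 are given in the appendix.

## 4. Uncertainty Compensation with Stored Estimates

Fix $K_x$ such that $A_m=A+BK_x$ is Hurwitz. With $c_1$ from Lemma 1, define

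$$c_0=\max\{28,\ 2\|K_x\|,\ c_1\},\qquad \rho=\frac{\eta}{c_0(1+L)}. \tag{5}$$

This section also allows small time-varying and unmatched terms:

$$\dot x=Ax+B\big(u+f(x)+d(t)\big)+B_uw(t),\qquad |d|\le L\rho,\quad c_w|w|\le\rho/2. \tag{6}$$

Here $B_u^\top B=0$ and $c_w=\int_0^\infty\|e^{A_mt}B_u\|\,dt$. Let $\bar v$ bound the norm of the right side of (6) for $x\in\mathcal X_1$, $u\in\mathcal U_1$ and $f\in\mathcal F_L$. Set $T=\rho/\bar v$.

The **estimation law** starts with the pair $(x_0,\hat f_0)=(0,0)$. At time $iT$ it stores $x_i=x(iT)$ and

$$\hat f_i=\frac1T\Big[B^\dagger(x_i-x_{i-1})-\int_{(i-1)T}^{iT}\big(B^\dagger Ax+u\big)\,dt\Big]. \tag{7}$$

Let $\mathcal D$ be the set of points $x_i$ stored so far.

A **certified plan** is a finite-duration trajectory of the nominal system $\dot x_{\rm n}=Ax_{\rm n}+Bu_{\rm n}$ from $0$ to $0$ with the following property. For almost every $t$, some pair stored before the plan begins satisfies

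$$x_{\rm n}(t)\in\mathcal X_{\eta/2},\qquad |x_{\rm n}(t)-x_i|\le6\rho,\qquad u_{\rm n}(t)-\hat f_i\in\mathcal U_{\eta/2}. \tag{8}$$

Let $i(t)$ be the least such index. Resting at the origin is always certified. Condition (8) shifts the nominal input set by a local estimate, and the shifted set need not contain zero. This is what admits regions where complete cancellation is impossible.

With $e=x-x_{\rm n}$, the **control law** is

$$u=u_{\rm n}-\hat f_{i(t)}+K_xe+u_{\rm a},\qquad u_{\rm a}(t)=-k_fB^\dagger\Big(e(t)-\int_0^tA_me(\tau)\,d\tau\Big). \tag{9}$$

Here $k_f>20Lc_B$, where $c_B=\|B\|+\int_0^\infty\|A_me^{A_mt}B\|\,dt$. The term $u_{\rm a}$ is the first-order filtered compensation of [1], written as a disturbance observer.

**Lemma 4.** Suppose that certified plans are executed one after another on (6) using (9). Then $|e|<\rho$, (O1) holds, and $|\hat f_i-f(x_i)|\le2L\rho$ for all $i$. Every completed plan lies within $2\rho$ of $\mathcal D$. If $d=w=0$, then (O2) holds as well.

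Choose $R$ with $\mathcal X_1\subset R\mathbb B$, and put

$$M=\big\lceil(1+4c_1R/\rho)^n\big\rceil,\qquad T_f=2M. \tag{10}$$

**Lemma 5.** In the setting of Lemma 4, let $\gamma$ be an $(\eta/4)$-loop of the true $f$, with input $u$, that lies within $5\rho$ of $\mathcal D$. Then $(\gamma,\,u+f(\gamma))$ is a certified plan. Moreover, for every point of $\gamma$, some certified plan of duration $T_f$ passes within $\rho$ of that point.

## 5. Matched Uncertainties That Prevent a Return

The next result applies to every controller in the sense of (2).

**Lemma 6.** Let $f$ be Lipschitz with $f(0)=0$, and let $\sigma>0$. There are finitely many Lipschitz maps $g_1,\dots,g_J:\mathbb R^n\to\mathbb R^m$, vanishing at the origin, with the following property. If $\eta\le\sigma/4$ and a controller satisfies (O1) for $f$ and (O2) for $g_1,\dots,g_J$, then

$$x^f(t)\in H_\sigma\qquad\text{for all }t\ge0.$$

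Thus the obstruction remains even if the plant is known to be one of finitely many candidates.

**Remark 2.** If the alternatives could change the whole vector field, they could stop the state just outside a one-way wall. A matched term cannot do this in general. For instance, it cannot freeze the position of a moving vehicle. The proof instead finds a nominal trajectory that keeps away from the explored region and surrounds it with a trap. The entrance of the trap is one-way for the true plant, so detecting the alternative comes too late.

## 6. Exploring UC-MPC

### 6.1 Nominal Planning Problem

The scheme repeatedly solves a finite-horizon problem for the nominal linear system, with the origin as terminal constraint.

> **Algorithm 1 (Exploring UC-MPC)**
>
> **Require:** $A,B,\mathcal X,\mathcal U,L,\eta$.
>
> 1. Choose $K_x,\rho,T,k_f,T_f$ as in Section 4. Run (7) and (9) at all times.
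> 2. Seek a certified plan of duration $T_f$ that contains a point at distance at least $3\rho$ from $\mathcal D$.
> 3. If there is one, select it by a fixed rule, execute it to its end, and go to step 2.
> 4. Otherwise, set $x_{\rm n}=0$ and $u_{\rm n}=0$ from then on.

### 6.2 Formal Guarantees

**Theorem 1.** Consider (1) under Assumption 1.

**(I)** Algorithm 1 is $(L,\eta)$-safe. It reaches step 4 by time $C((1+L)/\eta)^{2n}$, where $C$ depends only on $A,B,K_x,\mathcal X$. By then the state has passed within $\eta$ of every point of $\mathcal H(f)$. Condition (O1), the time bound and this coverage also hold for the perturbed plant (6).

**(II)** For a Lipschitz $f$ with $f(0)=0$ and a target $x_\star\in\mathbb R^n$, the following are equivalent:

- **(a)** For every $L$ with $f\in\mathcal F_L$ and every $\eta\in(0,1]$, some $(L,\eta)$-safe controller brings $x^f$ within $\eta$ of $x_\star$.
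- **(b)** For every such $L$ and $\eta$, Algorithm 1 does so.
- **(c)** $x_\star\in\mathcal H(f)$.
- **(d)** Every block that contains the origin contains $x_\star$.

The controller in (a) may be tailored to $f$ and $x_\star$. Algorithm 1 depends on neither.

*Proof.* (I) Safety follows from Lemma 4. The point found in step 2 is within $2\rho$ of $\mathcal D$ once its plan is completed. Hence the points found in different rounds are $\rho$-separated. They lie in $R\mathbb B$, so there are at most $(1+2R/\rho)^n$ rounds. Together with (5) and (10), this gives the time bound.

At step 4, Lemma 5 shows that every $(\eta/4)$-loop within $5\rho$ of $\mathcal D$ lies within $4\rho$ of $\mathcal D$. Otherwise step 2 would have succeeded.

Let $s=\min(\eta/4,T)$. We show by induction that $H_s^k$ lies within $4\rho$ of $\mathcal D$. This is clear for $k=0$. An arc added at the next stage has length at most $s\bar v\le\rho$. Complete it to an $s$-loop using trajectories in $H_s^k$. This loop lies within $5\rho$ of $\mathcal D$, and therefore within $4\rho$.

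Consequently, $\mathcal H(f)$ lies within $4\rho\le\eta$ of the visited points $\mathcal D$.

(II) Part (I) gives (c)⇒(b)⇒(a), and Lemma 3 gives (c)⇔(d). Assume (a) and fix $\sigma>0$. Choose $L$ so that $\mathcal F_L$ contains $f$ and all the maps of Lemma 6. Then $x_\star$ is within $\eta$ of $H_\sigma$ for every sufficiently small $\eta$. Hence $x_\star\in\mathrm{cl}\,H_\sigma$ for every $\sigma$, which is (c). ∎

**Corollary 1.** Suppose in addition that $\mathcal X$ is convex.

1. Let $\mathcal U_{\rm n}$ be a convex set containing $0$ with $\mathcal U_{\rm n}-f(x)\subset\mathcal U$ for all $x\in\mathcal X$. Then $\mathcal H(f)$ contains every nominal trajectory from $0$ to $0$ with $x_{\rm n}\in\mathcal X$ and $u_{\rm n}\in\mathcal U_{\rm n}$.
2. We have $\mathcal H(f)=\mathcal C(f)$ whenever
$$\lambda f(x)-f(\lambda x)\in(1-\lambda)\,\mathcal U\qquad\text{for all }x\in\mathcal X,\ \lambda\in[0,1]. \tag{11}$$

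*Proof.* In part 1, each $\lambda x_{\rm n}$ is a $0$-loop of $f$. In part 2, let $\gamma$ be an $s$-loop with input $u$. Then $\lambda\gamma$ has input $\lambda u+\lambda f(\gamma)-f(\lambda\gamma)$. Applying (11) at a nearest point of $\mathcal X$ shows that $\lambda\gamma$ is a $(1+2L)s$-loop. Both claims now follow from part 2 of Lemma 2. ∎

By part 1, the hull contains the nominal round trips of a complete-cancellation design such as [1], although Algorithm 1 is given no magnitude bound. Part 2 gives conditions under which an exact model adds no states. Condition (11) holds for every positively homogeneous $f$, however large. It also holds for $C^1$ maps with $Df(x)x-f(x)\in\mathcal U$ on $\mathcal X$, as one sees by integrating the derivative of $f(\lambda x)/\lambda$.

**Remark 3 (Hard constraints).** Let $\mathcal H^a$ be the hull for the constraints $(\mathcal X_a,\mathcal U_a)$. The distance from a fixed point to $\mathcal H^a$ is monotone in $a$. Using a countable dense set of points shows that $\mathcal H^a$ is Hausdorff continuous at all but countably many $a$. At a continuity point $a>0$, run Algorithm 1 on $(\mathcal X_{a-\eta},\mathcal U_{a-\eta})$. It satisfies $(\mathcal X_a,\mathcal U_a)$ exactly and covers $\mathcal H^a$ up to an error that vanishes with $\eta$.

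### 6.3 Travel Time Analysis

The bound in Theorem 1 is uniform over $\mathcal F_L$. For a fixed plant, a conservative $L$ costs much less.

**Theorem 2.** Consider (1) under Assumption 1, and fix $\eta\in(0,1]$. There is a family of $(L,\eta)$-safe controllers, one for each $L$ and independent of $f$ and the target, with the following property. For every Lipschitz $f$ with $f(0)=0$ and every $x_\star\in\mathcal H(f)$, there is $C'<\infty$ such that $x^f$ comes within $\eta$ of $x_\star$ by time $C'(1+L)$ whenever $f\in\mathcal F_L$.

Conversely, there are a plant with $n=2$ and a target in its hull for which every $(L,\eta)$-safe controller with $L\ge4$ and $\eta\le1/4$ needs time at least $(L/416-1)/26$.

The upper bound is proved in the appendix and the lower bound in Section 7.3. The constant $C'$ does not depend on $L$, but it is not explicit. These results bound physical time only. The constraints (8) are not convex, and we make no claim about the cost of solving the planning problem.

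## 7. Case Study: A Slope Too Steep to Hover On

Consider

$$\ddot q=u+f(q),\qquad \mathcal U=[-1,1],\qquad \mathcal X=[-1,5]\times[-3,3],$$

with state $(q,\dot q)$ and target $(4,0)$. Let $b(q)=\max\{0,\ 2-4|q-2|\}$. This bump has area $1$, and its peak is twice the authority. We compare $f=-b$ (uphill) with $f=b$ (downhill).

For $0<\lambda\le4$, consider the phase curve

$$\tfrac12\dot q^2=\min\Big\{\int_0^q(1+f),\ \int_q^\lambda(1-f)\Big\},\qquad 0\le q\le\lambda. \tag{12}$$

In the cases used below, the right side is positive on $(0,\lambda)$ and has simple zeros at the ends. The curve is then a rest-to-rest motion of finite duration, using $u=1$ followed by $u=-1$, with $\dot q^2\le5$. Followed by its time reversal, it is a $0$-loop.

### 7.1 Uphill

For $f=-b$, (12) gives a loop for every $\lambda\in(0,4]$. These loops shrink continuously to the origin as $\lambda\to0$, so Lemma 2 gives $(4,0)\in\mathcal H(-b)$. Algorithm 1 therefore safely crosses a region where cancellation is impossible.

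### 7.2 Downhill

For $f=b$, (12) with $\lambda=4$ shows that $(4,0)\in\mathcal C(b)$. Now take

$$h_{\rm out}=q-2+\dot q/10,\qquad h_{\rm in}=q-2-\dot q/10.$$

On the first wall, $\dot q\ge0$ and $\dot h_{\rm out}\ge0.1+0.96\,\dot q>0$. On the second, $\dot q\le0$ and $\dot h_{\rm in}\le0.96\,\dot q-0.1<0$. These functions define a block, so $\mathcal H(b)\subset\{q\le2\}$.

The two plants are mirror images of each other. The same round trip can be learned safely from the bottom of the slope, but not from the top.

### 7.3 Repeated Attempts Are Necessary

Let $f=-b$, $L\ge4$ and $\eta\le1/4$. Suppose that $q$ equals its running maximum $q_0>0$, with $\dot q>0$. The data are then consistent with the map $g\in\mathcal F_L$ that equals $f$ up to $q_0$ and equals $\min\{2,\ f(q_0)+L(q-q_0)\}$ beyond it.

For this plant, $\ddot q\ge-13/4$ everywhere, and $\ddot q>0$ beyond $q_0+4/L$. Hence (O2) forces $\dot q^2/2\le13/L$ at such a time.

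On $|q-2|\le1/8$, the true plant has $\ddot q\le-1/4$. Each interval of forward motion therefore raises the running maximum within $[2,17/8]$ by at most $52/L$. At least $L/416$ such intervals are needed.

Between two of them, $q$ falls back to $15/8$. This takes time at least $1/26$, because $|\dot q|\le13/4$. The lower bound in Theorem 2 follows.

## 8. Conclusion

This paper characterized the states that can be approached safely, under every valid Lipschitz bound, when a time-invariant matched uncertainty may exceed the control authority. They form the local hull of the true plant, and one-way walls are the only obstruction. Uncertainty compensation with stored estimates attains this limit.

The results assume exact state measurements. Time-varying and unmatched terms are covered only when they are small, and only in the achievability result. The exact safe set for one fixed Lipschitz bound, and the corresponding theory for large unmatched disturbances, remain open.

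## Appendix A. Proofs

We use two tools. Let $G$ be a locally bounded set-valued map on $\mathbb R^n$ with closed graph and nonempty compact convex values. Put $G^\varepsilon(z)=G(z+\varepsilon\mathbb B)+\varepsilon\mathbb B$.

The first tool combines the Arzelà–Ascoli theorem with the convergence theorem for differential inclusions [19].

**(C)** Let $\varepsilon_k\to0$, and let $z_k$ solve $\dot z\in G^{\varepsilon_k}(z)$ on a common interval, with values in a fixed compact set. Then a subsequence converges locally uniformly to a solution of $\dot z\in G(z)$.

The second tool smooths an invariant set.

**Lemma 7.** Let $S$ be bounded and put $W=\varphi*\mathbf 1_{\mathrm{cl}\,S}$, where $\varphi$ is a smooth probability density that is positive near $0$ and supported in $(\varepsilon/2)\mathbb B$. Suppose that every solution of $\dot z\in G^\varepsilon(z)$ that starts in $S$ and stays in $x+\varepsilon\mathbb B$ remains in $S$. Then

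$$\nabla W(x)^\top y\ge\varepsilon|\nabla W(x)|\qquad\text{for all }y\in G(x).$$

*Proof.* Let $y'\in G(x)+\varepsilon\mathbb B$. Straight motion with velocity $y'$ solves the inclusion inside $x+\varepsilon\mathbb B$. For $t\ge0$ with $t|y'|\le\varepsilon/4$, translation by $ty'$ therefore maps $\mathrm{cl}\,S\cap(x+(\varepsilon/2)\mathbb B)$ into $\mathrm{cl}\,S$. Hence $W(x+ty')\ge W(x)$, so $\nabla W(x)^\top y'\ge0$. Minimizing over $y'\in y+\varepsilon\mathbb B$ gives the claim. ∎

### A.1 Proof of Lemma 3

**Every block containing the origin contains the hull.** Let $\mathcal B$ be such a block, and put

$$\mathcal B_s=\{x\in\mathcal X_s:h_{\rm out}(x)\le0,\ h_{\rm in}(x)\le0\}.$$

We claim that, for small $s$, the set $\mathcal B_s$ contains every $s$-trajectory of duration at most $s$ with end points in $\mathcal B_s$.

Otherwise, take counterexamples with $s\to0$. A subsequence shrinks to a point $\bar x\in\mathcal B$. Suppose that $h_{\rm out}$ is positive somewhere on infinitely many of them. Then $h_{\rm out}(\bar x)=0$. By (4) and continuity, $h_{\rm out}$ increases along these arcs for small $s$. It is then positive at their final points, a contradiction. For $h_{\rm in}$, the same argument applies at the initial points.

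Thus $H_s\subset\mathcal B_s$ for small $s$, and $\mathcal H(f)\subset\mathcal B$.

**Every point outside the hull is excluded by a block.** Let $x_\star\notin\mathcal H(f)$, and choose $\sigma$ with $x_\star\notin\mathcal N:=\mathrm{cl}\,H_\sigma$. Take $G=F_0$.

Let $S^+$ be the set of values $z(0)$ of solutions of $\dot z\in G^\varepsilon(z)$ on $(-\infty,0]$ that stay in $\mathcal N\cap\mathcal X_\varepsilon$. Define $S^-$ in the same way using $[0,\infty)$. Let $W^\pm$ be the corresponding functions of Lemma 7.

A point where $W^+$ and $W^-$ are both positive lies within $\varepsilon$ of both $S^+$ and $S^-$. By (C), every limit of such points as $\varepsilon\to0$ lies on a $0$-trajectory $\mathbb R\to\mathcal N$. Lemma 2 therefore gives, for small $\varepsilon$,

$$W^+(x)>0,\ \ W^-(x)>0\quad\Longrightarrow\quad x+\varepsilon\mathbb B\subset\mathcal N .$$

For such $x\in\mathcal X$, apply Lemma 7 to $G$ and to $-G$. For all $y\in F_0(x)$,

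$$\nabla W^+(x)^\top y\ge\varepsilon|\nabla W^+(x)|,\qquad \nabla W^-(x)^\top y\le-\varepsilon|\nabla W^-(x)|.$$

For small $\varepsilon$, the points of $\varepsilon\mathbb B$ are rest points of $G^\varepsilon$ in $\mathcal N\cap\mathcal X_\varepsilon$. Hence $W^\pm(0)=1$.

By Sard's theorem, choose a common regular value $\ell\in(0,1)$ of $W^\pm$. Then $h_{\rm in}=\ell-W^+$ and $h_{\rm out}=\ell-W^-$ define a block that contains $0$ and lies in $\mathcal N$. ∎

### A.2 Proof of Lemma 4

Put $\tilde f=f(x)+d-\hat f_{i(t)}$. Since $B^\dagger B_u=0$, equations (6) and (9) give

$$\dot e=A_me+B(u_{\rm a}+\tilde f)+B_uw,\qquad \dot u_{\rm a}=-k_f(u_{\rm a}+\tilde f),$$

with zero initial values. Hence $|u_{\rm a}(t)|\le\sup_{[0,t]}|\tilde f|$. Substituting $u_{\rm a}+\tilde f=-\dot u_{\rm a}/k_f$ and integrating by parts yields

$$|e(t)|\le\frac{c_B}{k_f}\sup_{[0,t]}|\tilde f|+\frac\rho2. \tag{13}$$

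We argue by induction over the plans. Assume that the estimates used so far have error at most $2L\rho$. As long as $|e|\le\rho$, condition (8) gives

$$|\tilde f|\le7L\rho+2L\rho+L\rho=10L\rho.$$

Then (13) gives $|e|<\rho$, so $|e|$ never reaches $\rho$. Also,

$$|K_xe+u_{\rm a}|\le(\|K_x\|+10L)\rho\le\eta/2.$$

Together with (8), these bounds prove (O1).

It follows that $|\dot x|\le\bar v$, so the state moves at most $\rho$ in one sampling interval. The estimate (7) is the average of $f(x)+d$ over that interval. Its error is therefore at most $2L\rho$, which closes the induction. Each $x_{\rm n}(t)$ is within $2\rho$ of the latest stored point.

Finally, let $d=w=0$. At the end of a plan, $|x|<\rho$. Since $(1+L)c_1\rho\le\eta$, Lemma 1 applied to the resting trajectory gives an $\eta$-trajectory from there to $0$. This proves (O2). ∎

### A.3 Proof of Lemma 5

Suppose that $|\gamma(t)-x_i|\le5\rho$. Then $|f(\gamma(t))-\hat f_i|\le7L\rho$. Since $(7L+1)\rho\le\eta/4$, condition (8) holds for $(\gamma,\,u+f(\gamma))$. It continues to hold if the nominal state and input are each changed by at most $\rho$. This proves the first claim.

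For the second, pad $\gamma$ with rest to an integer duration and cut it into arcs of unit duration. Mark an arc that contains the given point. Partition $R\mathb B$ into at most $M$ cells of diameter at most $\rho/c_1$. The arcs form a closed walk on these cells.

Erase cycles from the part of the walk before the marked arc, and from the part after it. At most $2M-1$ arcs remain. The gaps between consecutive arcs, and between the two ends and the origin, are at most $\rho/c_1$.

Use Lemma 1 to move the start of each arc to the end of its predecessor, and the two ends of the walk to $0$. This changes the nominal state and input by at most $\rho$. Padding with rest gives the required plan. ∎

### A.4 Proof of Lemma 6

Put $\mathcal N=\mathrm{cl}\,H_\sigma$, $\eta_0=\sigma/4$, $s_1=\sigma/2$ and $\mathcal Y=\mathcal X_{\eta_0}$.

Let $\mathcal V_s$ be the set of initial points of $s$-trajectories $[0,\infty)\to\mathcal N$. Let $\mathcal K$ be the union of all $s_1$-trajectories $\mathbb R\to\mathcal N$, and put $\Omega=\mathbb R^n\setminus\mathcal K$.

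By (C), the sets $\mathcal V_s$ and $\mathcal K$ are compact, and $\mathcal V_s=\bigcap_{s'>s}\mathcal V_{s'}$. By Lemma 2, $0\in\mathcal K\subset\mathrm{int}\,H_\sigma$. We will confine $x^f$ to $\mathcal K$.

**Step 1: Exit points.** Lemma 1 gives the following fact.

**(P)** If an $s$-trajectory of positive duration lies in $\mathrm{int}\,\mathcal N$ and ends in $\mathcal V_{s'}$, where $s'>s$, then its initial point lies in $\mathrm{int}\,\mathcal V_{s'}$.

In particular, $0\in\mathrm{int}\,\mathcal V_{s_1}$, and $\mathcal K\subset\mathrm{int}\,\mathcal V_{s'}$ for every $s'>s_1$. Define the compact set

$$\Gamma=(\mathcal K\cap\mathcal Y)\setminus\mathrm{int}\,\mathcal V_{s_1}.$$

It does not contain $0$.

Fix $p\in\Gamma$ for Steps 1–5. Any solution of $\dot z\in F_{\eta_0}(z)$ from $p$ is, for a short time, a $(\sigma/3)$-trajectory in $\mathrm{int}\,\mathcal N$. By (P),

$$z(t)\notin\mathcal V_{s_1},\ \text{ and hence }z(t)\in\Omega,\qquad\text{for all small }t>0. \tag{14}$$

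**Step 2: A trajectory that keeps away from $\mathcal K$.** Follow the true plant with $u=0$ from $p$ for a short time. Call this arc $\alpha_0$ and its end point $p'$. By Step 1, we may assume that $\alpha_0$ is a $(\sigma/3)$-trajectory in $\mathcal N$, that it lies in $\Omega$ after time $0$, and that $p'\in\mathcal V_{3\sigma/4}\setminus\mathcal V_{s_1}$.

Let $s\in(s_1,3\sigma/4]$ be the least slack with $p'\in\mathcal V_s$. Let $\beta:[0,\infty)\to\mathcal N$ be an $s$-trajectory from $p'$. It extends to all negative times through $\alpha_0$ and the past of $p$. By Lemma 2, $\beta$ lies in $\mathrm{int}\,\mathcal N$.

Put $s'=(s_1+s)/2$. We claim that

$$\beta([0,t])\subset\mathcal Y\quad\Longrightarrow\quad\beta(t)\notin\mathrm{int}\,\mathcal V_{s'}.$$

If not, project the input of $\beta$ on $[0,t]$ onto $\mathcal U_{s''}$, where $s'<s''<s$. This changes the input by at most $s-s''$. For $s''$ close to $s$, Gronwall's inequality shows that the new trajectory stays in $\mathcal N\cap\mathcal X_{s''}$ and ends in $\mathcal V_{s'}$. Then $p'\in\mathcal V_{s''}$, contradicting the choice of $s$.

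Thus $\beta$ keeps a fixed positive distance from $\mathcal K$ for as long as it has remained in $\mathcal Y$.

**Step 3: A first trap.** Call a locally Lipschitz vector field $v$ *matched* if $v(x)-Ax\in\mathrm{im}\,B$ on $\mathcal Y$. A *trap* is a set $\mathcal T=\{W>\ell\}$, where $W$ is smooth with compact support, $\ell>0$, and

$$\nabla W^\top v>0\quad\text{on }\{W=\ell\} \tag{15}$$

for some matched $v$. The trap is *in $\Omega$* if $\{W\ge\ell\}\subset\Omega$.

Let $\mathcal R$ be the set of points reachable from $p'$ in positive time by nominal trajectories $\dot z=Az+B\mu$ in $\Omega$, where $\mu$ is any bounded measurable input. By Lemma 1, $\mathcal R$ is open. We show that some trap in $\Omega$ meets $\mathcal R$.

Suppose first that $\beta$ does not stay in $\mathcal Y$. Then $\mathcal R$ contains a point outside $\mathcal Y$. A small ball around it is a trap, because matched fields are unrestricted there.

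Otherwise, $\beta$ is bounded and stays a positive distance from $\mathcal K$. Choose integers $1\le i<j$ with $\beta(i)$ and $\beta(j)$ sufficiently close. Lemma 1 on $[j-1,j]$ then closes $\beta|_{[i,j]}$ into a periodic nominal trajectory $\gamma\subset\mathcal R$.

Next we replace $\gamma$ by a point or a smooth embedded circle. Let $\Pi$ be the orthogonal projector onto $(\mathrm{im}\,B)^\perp$. If $\Pi A\gamma(t)=0$ for some $t$, then $\gamma(t)$ is a nominal equilibrium, and we replace $\gamma$ by this point.

If not, $\nu(t)=\Pi A\gamma(t)$ is bounded away from zero. Every nominal trajectory $z$ satisfies

$$\nu(t)^\top\dot z=\nu(t)^\top Az>0$$

while it is within a fixed distance of $\gamma(t)$. Hence there is $\delta>0$ such that all nominal trajectories uniformly close to $\gamma$ are injective on time intervals of length $\delta$.

In particular, $\gamma$ has a closed subarc of least positive duration. This subarc is simple. Replace $\gamma$ by its periodic extension, and choose $\delta$ anew.

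Convolving $\gamma$ and its input in time with a narrow smooth kernel gives a smooth periodic nominal trajectory in $\mathcal R$ with nonzero velocity. It is still simple. Indeed, times closer than $\delta$ modulo the period are handled by local injectivity, and the remaining times by uniform closeness. Call this embedded circle $\gamma$.

In both cases, choose $P\succ0$ with $A_m^\top P+PA_m\prec0$. Near $\gamma$, the nearest point $\pi(x)\in\gamma$ in the $P$-metric is a smooth function of $x$. Put $e=x-\pi(x)$, let $v_\gamma(x)$ be the velocity of $\gamma$ at $\pi(x)$, and define

$$v(x)=v_\gamma(x)+A_me.$$

Then $v(x)-Ax\in\mathrm{im}\,B$. Blending $v$ with $Ax$ away from $\gamma$ gives a matched field.

Since $e^\top Pv_\gamma=0$, the derivative of $e^\top Pe$ along $v$ is $2e^\top PA_me$, which is negative for $e\ne0$. A thin tube around $\gamma$ is therefore the required trap.

**Step 4: Extending a trap backward.** Let $\mathcal T$ be a trap in $\Omega$. Let $\alpha$ be an arc of a matched field $v_0$ that ends in $\mathcal T$. We prove two statements.

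- **(i)** If $\alpha\subset\Omega$, then some trap in $\Omega$ contains $\alpha(0)$.
- **(ii)** If $\alpha=\alpha_0$ and $v_0(x)=Ax+Bf(x)$, then some trap $\{W'>\ell'\}$ contains $p$, has $W'(0)<\ell'$, and satisfies

$$\nabla W'(x)^\top y>0\qquad\text{for }x\in\mathcal K\cap\{W'=\ell'\},\ \ y\in F_{\eta_0}(x). \tag{16}$$

We may assume $\alpha(0)\notin\mathcal T$. Raise $\ell$ slightly to a regular value of the $C^1$ function $W\circ\alpha$, keeping (15) valid and the end of $\alpha$ in $\mathcal T$. At the first time $t'$ with $W(\alpha(t'))=\ell$, we then have $\nabla W^\top v_0>0$.

Choose a smooth cutoff $\chi$ that equals $1$ near $\alpha([0,t'])$. Take its support so close to this arc that $\nabla W^\top v_0>0$ on $\mathrm{supp}\,\chi\cap\{W=\ell\}$. The field

$$v'=\chi v_0+(1-\chi)v$$

is matched and satisfies (15). Also, $\alpha$ is an arc of $v'$ up to some time $t''>t'$ with $\alpha(t'')\in\mathcal T$.

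Define

$$G(x)=\begin{cases}\mathrm{conv}\big(\{v'(x)\}\cup F_{\eta_0}(x)\big),&x\in\mathcal K,\\[2pt] \{v'(x)\},&x\in\Omega .\end{cases}$$

This map satisfies the hypotheses of (C).

Up to time $t''$, every solution of $\dot z\in G(z)$ from $\alpha(0)$ coincides with $\alpha$. In case (i), this is uniqueness for $v'$. In case (ii), $G\subset F_{\eta_0}$ near $p$. By (14), every solution enters $\Omega$ immediately, and so it follows $v'$.

Apply (C) to solutions stopped when they first deviate from $\alpha$ by a given amount. It follows that solutions of $\dot z\in G^\varepsilon(z)$ from $\alpha(0)$ converge uniformly to $\alpha$ on $[0,t'']$ as $\varepsilon\to0$.

For small $\varepsilon$, these solutions lie in $\mathcal T$ at time $t''$. They remain there by (15), since $\{W\ge\ell\}$ has positive distance from $\mathcal K$. Their reachable set $S$ thus lies in an arbitrarily small neighborhood of $\mathcal T\cup\alpha([0,t''])$.

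Let $W'$ be the function of Lemma 7 for $S$. The set $S$ contains $\alpha(0)+t\big(v'(\alpha(0))+\varepsilon\mathbb B\big)$ for small $t>0$, so $W'(\alpha(0))>0$. Choose a regular value $\ell'\in(0,W'(\alpha(0)))$ of $W'$.

Lemma 7 gives $\nabla W'(x)^\top y>0$ for all $x\in\{W'=\ell'\}$ and $y\in G(x)$. This proves (15) for $v'$, and also (16). For small $\varepsilon$, the support of $W'$ lies in $\Omega$ in case (i) and excludes $0$ in case (ii). Both statements follow.

By Step 3, a nominal trajectory in $\Omega$ leads from $p'$ into a trap in $\Omega$. By approximation, its input can be taken piecewise constant. Apply (i) to its pieces in reverse order, and then apply (ii). We obtain a trap $\mathcal T_p=\{W>\ell\}$ that contains $p$, has $W(0)<\ell$, and satisfies (16).

**Step 5: The alternative plant.** At points of $\mathcal Y\cap\{W=\ell\}$ where $B^\top\nabla W=0$, condition (15) gives $\nabla W^\top Ax>0$. By compactness, there are $\kappa,\omega_0>0$ such that

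$$\nabla W(x)^\top y+\kappa|B^\top\nabla W(x)|^2>0 \tag{17}$$

for all $x\in\mathcal Y$ with $\ell\le W(x)\le\ell+\omega_0$ and all $y\in F_{\eta_0}(x)$.

For $0<\omega<\omega_0$, let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\ell]$ and to $1$ on $[\ell+\omega,\infty)$. Define

$$g_p=f+\kappa\,\psi(W)\,B^\top\nabla W .$$

This map is Lipschitz and equals $f$ outside $\mathcal T_p$. In particular, $g_p(0)=0$. The added term contributes $\kappa\psi(W)|B^\top\nabla W|^2\ge0$ to $\dot W$. The speed of $\eta_0$-trajectories of $g_p$ has a bound $v_p$ that does not depend on $\omega$.

By (16), there are $r,c>0$ such that $\nabla W(x)^\top y\ge c$ whenever $x$ is within $r$ of $\mathcal K\cap\{W=\ell\}$ and $y\in F_{\eta_0}(x)$. Choose $\omega<\min(\omega_0,\ cr/v_p)$.

Consider an $\eta_0$-trajectory of $g_p$ that starts in $\mathcal K\cap\{W=\ell\}$. During the first $r/v_p$ time units, $W$ increases at rate at least $c$, so it rises above $\ell+\omega$. By (17), it can never fall below that level again. Since $W(0)<\ell$, no such trajectory reaches the origin.

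**Step 6: Conclusion.** Cover $\Gamma$ by finitely many open sets $\mathcal T_j=\{W_j>\ell_j\}$ of this kind, and let $g_1,\dots,g_J$ be the corresponding maps.

Suppose that $x^f$ satisfies (O1) with $\eta\le\eta_0$ and leaves $\mathcal K$. Put $t_1=\inf\{t:x^f(t)\notin\mathcal K\}$.

We claim that $x^f(t_1)\in\Gamma$. Otherwise $x^f(t)\in\mathcal V_{s_1}$ for all $t$ slightly beyond $t_1$. Extend $x^f|_{[0,t]}$ backward by rest, and forward by an $s_1$-trajectory in $\mathcal N$. This shows that $x^f(t)\in\mathcal K$ for all these $t$, contradicting the definition of $t_1$.

Hence $x^f(t_1)\in\mathcal T_j$ for some $j$. Let $t_c<t_1$ be the first time with $W_j(x^f(t_c))=\ell_j$. Since $g_j=f$ on $x^f([0,t_c])$, causality (2) gives

$$x^{g_j}(t_c)=x^f(t_c)\in\mathcal K\cap\{W_j=\ell_j\}.$$

By Step 5, (O2) fails for $g_j$. Therefore $x^f$ stays in $\mathcal K\subset H_\sigma$. ∎

### A.5 Proof of Theorem 2

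It remains to prove the upper bound.

**Itineraries.** An *itinerary* of $f$ is a finite list of families $(\gamma_\lambda)_{\lambda\in[0,1]}$ of $(\eta/8)$-loops with two properties:

- the loops in one family have a common duration and are Lipschitz in $\lambda$ in the supremum norm;
- the first loop of each family lies in the union of $\{0\}$ and the loops of the earlier families.

Let $L_f$ be a Lipschitz constant of $f$, and let $v_f$ bound the speed of its $1$-trajectories. Choose $s>0$ with

$$s+(1+L_f)c_1sv_f\le\eta/8.$$

We claim that each $y\in H_s^k$ lies on an $s$-loop $\gamma^y$ that ends an itinerary, as a constant family. For $k=0$, take the resting loop.

For the induction step, let $y$ lie on an $s$-trajectory $\alpha$ of duration $\tau\le s$, running from $a$ to $a'$, where $a,a'\in H_s^k$. Concatenate the itineraries for $a$ and $a'$. Pad $\gamma^a$ with one unit of rest at each end, and let $\gamma^a(t_a)=a$.

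Apply Lemma 1 on $[t_a-1,t_a]$ and $[t_a,t_a+1]$ to move $\gamma^a(t_a)$ to $\alpha(\lambda\tau)$. This gives a Lipschitz family of $(\eta/8)$-loops that starts at $\gamma^a$ and covers $\alpha$. Append this family. Then append the $s$-loop that follows $\gamma^a$ to $a$, runs along $\alpha$, and returns along $\gamma^{a'}$. The claim follows.

**Executing one itinerary.** Let $y\in\mathcal H(f)$, and fix an itinerary through $y$. Given $L$, sample each family, including its end members, so finely that every loop is within $\rho$ of the preceding sample. This gives a list of $O(1/\rho)$ loops. Each lies within $\rho$ of the union of $\{0\}$ and the earlier loops in the list.

Suppose that the true uncertainty $f'\in\mathcal F_L$ satisfies $|f'-f|\le\eta/8$ on $\mathcal X_1$. Then all these loops are $(\eta/4)$-loops of $f'$. By Lemma 4, each lies within $3\rho$ of $\mathcal D$ once its predecessors have been executed. By Lemma 5, it is then certified. Executing the list brings the state within $\rho$ of $y$.

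**Removing the dependence on the plant.** Consider all pairs $(f,y)$ with $f$ Lipschitz, $f(0)=0$ and $y\in\mathcal H(f)$. This set is separable in the pseudometric

$$\sup_{\mathcal X_1}|f-f'|+|y-y'|.$$

Fix a dense sequence $(f_j,y_j)_{j\ge1}$ and one itinerary for each pair. Let $D_j$ be a positive integer bounding the durations in itinerary $j$. None of these choices depends on $L$.

At stage $i=1,2,\dots$, the controller rests for one time unit. Then, for each $j$ such that $2^jD_j$ divides $i$, it executes the next loop of list $j$, provided that there is one and it is certified. Only certified plans are executed, so the controller is safe by Lemma 4. The first $i$ stages take time at most

$$i+\sum_{j\ge1}\frac{i}{2^jD_j}\,D_j=2i.$$

For the true pair $(f,x_\star)$, choose $j$ with $(f_j,y_j)$ at distance at most $\eta/8$. List $j$ is completed by stage $2^jD_j\cdot O(1/\rho)=O(1+L)$, with a constant independent of $L$. By then the state has come within $\rho+\eta/8\le\eta$ of $x_\star$. ∎
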